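\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ymax}{y_{\max}}
\newcommand{\mS}{\mathcal{S}}
\DeclareMathOperator{\Cov}{cov}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Efficiency Rates for Coalitions in Cournot Games with Independent Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zhang, Johari and Rajagopal on Cournot markets where output is promised before capacity is known. In their setting the price function is concave, $N$ firms with i.i.d.\ capacities form $K$ groups of equal size, and mean total capacity exceeds the demand at price zero. The theorem says that, relative to a system operator, the equilibrium loses a fraction $O(1/K^2+K/N)$ of welfare and a fraction $O(1/K+K/N)$ of output. We derive both rates from one inequality, which records that no group gains by moving toward a common bid. The argument uses no auxiliary game, no second-order expansion, and neither uniqueness nor symmetry of the equilibrium. It gives explicit error bounds and replaces the original density, symmetry and third moment assumptions by finite variance.
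\end{abstract}

\begin{IEEEkeywords}
Cournot Games, Coalitions, Production Uncertainty, Efficiency Loss
\end{IEEEkeywords}

\section{Introduction}

In a \emph{Cournot game}, each producer selects a quantity, and the sum of these quantities sets the price. Some producers have to select before they know what they can deliver. A wind farm, for instance, sells power a day ahead and pays for whatever it then fails to generate.

Such producers have two reasons to hold back supply. A large producer does so to raise the price, and a small one does so to avoid penalties. Forming \emph{coalitions} strengthens the first motive and weakens the second. Zhang, Johari and Rajagopal \cite[Theorem 1]{ZJR} quantified this tradeoff for a concave price function and $N$ i.i.d.\ capacities whose total mean exceeds the demand at price zero. With $K$ equal groups, the relative welfare loss is $O(1/K^2+K/N)$ and the relative output loss is $O(1/K+K/N)$.

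This paper reproves that theorem from two observations. \emph{First}, adding up the conditions that no group wishes to move toward a common bid gives one inequality that bounds both the equilibrium price and the total penalty. \emph{Second}, a low price forces output and surplus to be close to their values at price zero, with errors that are respectively linear and quadratic in the price. Both observations also apply to the system operator, so the two outcomes are close to the same point and hence to each other.

Efficiency bounds for Cournot games without uncertainty appear in \cite{Anderson03,Johari05,Tsitsiklis12}, and coalitions in such games are studied in \cite{Immorlica10}. The companion paper \cite{ZJRpower} treats uncertain capacity with a linear price function and refers to the authors' game-theoretic study for the rates. The tools we use are known. Summing deviation inequalities against a fixed profile is the smoothness method of Roughgarden \cite{Roughgarden15}, used here in the infinitesimal form of Roughgarden and Schoppmann \cite{RS15}. Our estimate of an expected shortfall by a variance is a weak form of Scarf's newsvendor bound \cite{Scarf58}. The quadratic estimate of lost surplus is the usual deadweight loss argument \cite{Harberger54}.

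The closest work is the proof in \cite[Appendix C]{ZJR}, which is the only earlier proof we know. For output, it introduces a deterministic game, compares the symmetric equilibria of the two games through their first-order conditions and Chebyshev's inequality, and then analyzes the deterministic game separately. For welfare, it proves a comparison inequality for symmetric random variables and uses it to insert an independent copy of the aggregate noise. It then expands surplus and penalty to second order, neglecting the higher order terms. We keep two of its ingredients: the variance of a group's capacity, and the fact that a concave price function lies above its chord. The other steps are not needed, and no result of \cite{ZJR} is invoked.

Section \ref{sec:model} sets up the market. Section \ref{sec:iid} states the theorem and its version for convex penalties with bounded slope. Section \ref{sec:corr} allows weak correlation, and Section \ref{sec:con} closes with the scope of the argument. The appendices contain the proofs.

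\section{Technical Preliminaries} \label{sec:model}

The model is that of \cite{ZJR}. Firm $i\in\{1,\dots,N\}$ has a random capacity $X_i$ with finite mean and has no production cost. Quantities are committed first, and a total commitment $y$ is sold at the price $p(y)$. Capacities are revealed afterwards, and each undelivered unit costs $1$. We write $u^+=\max(u,0)$.

\begin{assumption} \label{assump:p}
The price function $p:[0,\infty)\to\mathbb{R}$ is concave, differentiable and strictly decreasing, with $p(0)>0$.
\end{assumption}

Such a function tends to $-\infty$, so it has a unique zero $\ymax>0$. The consumer surplus is $U(y)=\int_0^y p(z)\,dz$.

\subsection{The System Operator}

The benchmark is an operator who pools all capacities and attains the welfare
\begin{equation} \label{eqn:operator}
W^*=\max_{y\ge 0}\ \Big\{U(y)-\E\Big[\Big(y-\sum_{i=1}^N X_i\Big)^+\Big]\Big\}.
\end{equation}
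The objective is continuous, strictly concave and tends to $-\infty$. It therefore has a unique maximizer $y^*$, which is called $\ymax'$ in \cite{ZJR}.

\subsection{Coalitions}

Let $K$ divide $N$, and split the firms into groups $\mS_1,\dots,\mS_K$ of size $N/K$. Group $k$ has capacity $X(\mS_k)=\sum_{i\in\mS_k}X_i$, so its expected penalty for a bid $z$ is
\begin{equation*}
c_k(z)=\E[(z-X(\mS_k))^+].
\end{equation*}
The function $c_k$ is nonnegative, nondecreasing and convex. When the groups bid $x_1,\dots,x_K\ge0$, group $k$ earns
\begin{equation} \label{eqn:pi}
\pi_k=x_k\,p\Big(\sum_{l=1}^K x_l\Big)-c_k(x_k).
\end{equation}
The bids form a \emph{Nash equilibrium} if no group can earn more by changing only its own bid.

\begin{remark}
Our bounds hold for every equilibrium, so uniqueness plays no role. Existence is standard. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium \cite[Theorem 1]{Rosen65}. Here $\pi_k$ is concave in $x_k$, and bids may be confined to $[0,\ymax]$ because any larger bid is worse than $0$.
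\end{remark}

\subsection{Efficiency Ratio}

\begin{definition}
The output, total penalty and welfare of an equilibrium $(x_1,\dots,x_K)$ are
\begin{equation*}
y=\sum_{k=1}^K x_k,\qquad C=\sum_{k=1}^K c_k(x_k),\qquad W=U(y)-C.
\end{equation*}
Its efficiency ratios are $r_W=W/W^*$ and $r_O=y/y^*$, provided the denominators are nonzero.
\end{definition}

\section{Independent Firms} \label{sec:iid}

As $N$ grows, the price function and the mean total capacity stay fixed, and the individual firms shrink.

\begin{assumption} \label{assump:X}
The capacities $X_1,\dots,X_N$ are independent copies of $X/N$, where $X$ has mean $\mu>\ymax$ and finite variance $\sigma^2$.
\end{assumption}

Assumptions \ref{assump:p} and \ref{assump:X} are implied by those of \cite[Theorem 1]{ZJR}, where $X$ must also be symmetric, with a continuous density and a finite third moment. The bounds are expressed through
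\begin{equation*}
d=\mu-\ymax,\quad v=\frac{\sigma^2K}{N},\quad
\varepsilon=\frac{|p'(\ymax)|\,\ymax}{K}+\frac{v}{d^2}.
\end{equation*}

\begin{theorem} \label{thm:rate}
Let Assumptions \ref{assump:p} and \ref{assump:X} hold. For every $N$, every $K$ dividing $N$, and every Nash equilibrium among $K$ groups of size $N/K$,
\begin{equation} \label{eqn:abs}
|y^*-y|\le\frac{\ymax\,\varepsilon}{p(0)},\qquad
|W^*-W|\le\frac{\ymax\,\varepsilon^2}{p(0)}+\frac{v}{2d}.
\end{equation}
Moreover, there are constants $A$ and $N_0$, depending only on $p$, $\mu$ and $\sigma$, such that for $N\ge N_0$ both $W^*$ and $y^*$ are positive and
\begin{align}
|1-r_W|&\le A\left(\frac{1}{K^2}+\frac{K}{N}\right), \label{eqn:rW}\\
|1-r_O|&\le A\left(\frac{1}{K}+\frac{K}{N}\right). \label{eqn:rO}
\end{align}
\end{theorem}

Appendix \ref{app:rate} contains the proof. In particular, $r_W=1-O(1/K^2)-O(K/N)$ and $r_O=1-O(1/K)-O(K/N)$ uniformly in $K$, which is the statement of \cite[Theorem 1]{ZJR}.

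The number $\varepsilon$ is an upper bound on the equilibrium price. Its first term comes from market power and its second from the risk of a shortfall. Balancing the terms gives the group structures identified in \cite{ZJR}. For $K$ of order $N^{1/3}$ the bound \eqref{eqn:rW} is $O(N^{-2/3})$, and for $K$ of order $N^{1/2}$ the bound \eqref{eqn:rO} is $O(N^{-1/2})$.

The linear form of the penalty is not important (compare \cite[Corollary 3]{ZJR}).

\begin{corollary} \label{cor:penalty}
Let Assumptions \ref{assump:p} and \ref{assump:X} hold. Replace the penalty $u^+$, for the groups and for the operator, by a convex nondecreasing function $f$ with $0\le f(u)\le Bu^+$. Then the conclusions of Theorem \ref{thm:rate} hold with $B\sigma^2$ in place of $\sigma^2$.
\end{corollary}

See Appendix \ref{app:penalty} for the proof.

\begin{remark}
The threshold $N_0$ serves only to keep the denominators away from zero. There are finitely many pairs $(N,K)$ with $N<N_0$, and \eqref{eqn:abs} applies to each of them. For a fixed distribution of $X$, we may therefore enlarge $A$ so that \eqref{eqn:rW} and \eqref{eqn:rO} hold whenever the ratios are defined.
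\end{remark}

\begin{example}
Take $p(y)=1-y$ and a constant $X=\mu>1$. The bids $x_k=1/(K+1)$ form an equilibrium, with $1-r_O=1/(K+1)$ and $1-r_W=1/(K+1)^2$. Since $y^*=1$ and $W^*=1/2$, the bounds on these losses given by \eqref{eqn:abs} are $1/K$ and $2/K^2$. So the market power terms have the right order, as observed in \cite{ZJR}.
\end{example}

\section{Correlated Firms} \label{sec:corr}

The proof uses independence only to compute a variance, and it never requires two groups to have the same distribution. This gives a counterpart of \cite[Corollary 4]{ZJR}. We normalize the covariance condition so that the independent case satisfies it with $\gamma=\sigma^2$.

\begin{corollary} \label{cor:weak}
Let Assumption \ref{assump:p} hold, and fix $\mu>\ymax$ and $\gamma\ge0$. Suppose that for every $i$,
\begin{equation} \label{eqn:weak}
\E[X_i]=\frac{\mu}{N}\quad\text{and}\quad
\sum_{j=1}^N|\Cov(X_i,X_j)|\le\frac{\gamma}{N^2}.
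\end{equation}
Then the conclusions of Theorem \ref{thm:rate} hold with $\gamma$ in place of $\sigma^2$.
\end{corollary}

For instance, if $|\Cov(X_i,X_j)|\le\sigma^2\rho^{|i-j|}/N^2$ with $0<\rho<1$, one can take $\gamma=\sigma^2(1+\rho)/(1-\rho)$. The corollary is proved in Appendix \ref{app:weak}.

\section{Conclusion} \label{sec:con}

Both rates in \cite[Theorem 1]{ZJR} follow from one deviation inequality and a variance bound. The argument is short because both outcomes are compared with the zero-price output $\ymax$. This comparison relies on total capacity concentrating above $\ymax$. We do not treat the separate model of \cite[Theorem 2]{ZJR}, in which a shock common to all firms prevents that concentration.

\appendices

\section{Proof of Theorem \ref{thm:rate}} \label{app:rate}

\begin{proof}
Fix an equilibrium, and put $s=-p'(y)\ge0$ and $\lambda=p(y)-sy/K$.

\emph{Step 1: The deviation inequality.} Fix $w\ge0$, and let group $k$ move a fraction $t\in(0,1]$ of the way from $x_k$ to $w/K$. Its revenue changes by $t\,(p(y)-sx_k)(w/K-x_k)+o(t)$. By convexity, its penalty rises by at most $t\,(c_k(w/K)-c_k(x_k))$. The move is not profitable, so dividing by $t$ and letting $t\downarrow0$ gives
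\begin{equation} \label{eqn:dev}
c_k(x_k)+(p(y)-sx_k)\Big(\frac wK-x_k\Big)\le c_k\Big(\frac wK\Big).
\end{equation}
Summed over $k$, the products equal $p(y)(w-y)-swy/K+s\sum_kx_k^2$. Since $\sum_kx_k^2\ge y^2/K$, we obtain
\begin{equation} \label{eqn:key}
C+\lambda(w-y)\le\sum_{k=1}^K c_k\Big(\frac wK\Big)\quad\text{for all } w\ge0.
\end{equation}

\emph{Step 2: Price and penalty.} At $w=0$ the right side of \eqref{eqn:key} is at most $C$, so $\lambda y\ge0$. Hence $\lambda\ge0$ (if $y=0$, then $\lambda=p(0)$). It follows that $p(y)\ge0$, that is, $y\le\ymax$.

Now take $w=\mu-d/2$, so that $w-y\ge d/2$. The variable $D_k=\mu-KX(\mS_k)$ has mean zero and variance $K^2(N/K)(\sigma^2/N^2)=v$. Also $(u-d/2)^+\le u^2/(2d)$ for every real $u$, because $(u-d)^2\ge0$. Therefore
\begin{equation} \label{eqn:var}
K\,c_k\Big(\frac wK\Big)=\E\Big[\Big(D_k-\frac d2\Big)^+\Big]\le\frac{v}{2d},
\end{equation}
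and \eqref{eqn:key} yields $C+\lambda d/2\le v/(2d)$. Both terms on the left are nonnegative, and $s\le|p'(\ymax)|$ by concavity. Thus
\begin{equation} \label{eqn:price}
C\le\frac{v}{2d},\qquad p(y)\le\frac{sy}{K}+\frac{v}{d^2}\le\varepsilon.
\end{equation}

\emph{Step 3: Output and welfare.} On $[0,\ymax]$ the function $p$ lies above its chord, so $p(y)\ge p(0)(\ymax-y)/\ymax$. Hence
\begin{equation} \label{eqn:out}
0\le\ymax-y\le\frac{\ymax\,\varepsilon}{p(0)}.
\end{equation}
Next, $U(\ymax)-W=\int_y^{\ymax}p(z)\,dz+C$, and the integrand lies in $[0,\varepsilon]$. By \eqref{eqn:price} and \eqref{eqn:out},
\begin{equation} \label{eqn:wel}
0\le U(\ymax)-W\le\frac{\ymax\,\varepsilon^2}{p(0)}+\frac{v}{2d}.
\end{equation}

\emph{Step 4: The operator.} The operator is a single group whose revenue $U$ has derivative $p$. So its optimum $x_1=y=y^*$ satisfies \eqref{eqn:dev} with $K=1$ and $s=0$. The same steps then give \eqref{eqn:out} and \eqref{eqn:wel} for $y^*$ and $W^*$, with $v$ replaced by $\sigma^2/N\le v$ and $\varepsilon$ replaced by $\sigma^2/(d^2N)\le\varepsilon$.

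In particular, $y$ and $y^*$ both satisfy \eqref{eqn:out}, and $W$ and $W^*$ both satisfy \eqref{eqn:wel}. This proves \eqref{eqn:abs}. The operator's bounds tend to zero as $N\to\infty$, so $y^*\ge\ymax/2$ and $W^*\ge U(\ymax)/2>0$ once $N\ge N_0(p,\mu,\sigma)$. Finally, $\varepsilon=O(1/K+K/N)$, and $\varepsilon^2=O(1/K^2+K/N)$ because $K\le N$. Dividing the bounds in \eqref{eqn:abs} by $y^*$ and $W^*$ gives \eqref{eqn:rO} and \eqref{eqn:rW}.
\end{proof}

\section{Proof of Corollary \ref{cor:penalty}} \label{app:penalty}

\begin{proof}
The expected penalty $\E[f(z-X(\mS_k))]$ is again nonnegative, nondecreasing and convex in $z$, and it is at most $B$ times the linear one. So \eqref{eqn:var} holds with the bound $Bv/(2d)$, also for the operator ($K=1$). Nothing else in Appendix \ref{app:rate} depends on the form of the penalty.
\end{proof}

\section{Proof of Corollary \ref{cor:weak}} \label{app:weak}

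\begin{proof}
By \eqref{eqn:weak}, $D_k$ has mean zero and variance
\begin{equation*}
K^2\sum_{i,j\in\mS_k}\Cov(X_i,X_j)\le K^2\cdot\frac NK\cdot\frac{\gamma}{N^2}=\frac{\gamma K}{N}.
\end{equation*}
So \eqref{eqn:var} holds with $v=\gamma K/N$, also for the operator ($K=1$). Nothing else in Appendix \ref{app:rate} depends on the distribution of the capacities.
\end{proof}

\begin{thebibliography}{11}

\bibitem{ZJR}
B.~Zhang, R.~Johari, and R.~Rajagopal, ``Competition and efficiency of coalitions in Cournot games with uncertainty,'' arXiv:1503.02479, 2015.

\bibitem{Anderson03}
S.~P. Anderson and R.~Renault, ``Efficiency and surplus bounds in Cournot competition,'' \emph{Journal of Economic Theory}, vol.~113, no.~2, pp.~253--264, 2003.

\bibitem{Johari05}
R.~Johari and J.~N. Tsitsiklis, ``Efficiency loss in Cournot games,'' MIT Laboratory for Information and Decision Systems, technical report, 2005.

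\bibitem{Tsitsiklis12}
J.~N. Tsitsiklis and Y.~Xu, ``Efficiency loss in a Cournot oligopoly with convex market demand,'' arXiv:1203.6675, 2012.

\bibitem{Immorlica10}
N.~Immorlica, E.~Markakis, and G.~Piliouras, ``Coalition formation and price of anarchy in Cournot oligopolies,'' in \emph{Internet and Network Economics}, Lecture Notes in Computer Science, vol.~6484, 2010, pp.~270--281.

\bibitem{ZJRpower}
B.~Zhang, R.~Johari, and R.~Rajagopal, ``Competition and coalition formation of renewable power producers,'' arXiv:1502.00679, 2015.

\bibitem{Roughgarden15}
T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.

\bibitem{RS15}
T.~Roughgarden and F.~Schoppmann, ``Local smoothness and the price of anarchy in splittable congestion games,'' \emph{Journal of Economic Theory}, vol.~156, pp.~317--342, 2015.

\bibitem{Scarf58}
H.~Scarf, ``A min-max solution of an inventory problem,'' in \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958, pp.~201--209.

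\bibitem{Harberger54}
A.~C. Harberger, ``Monopoly and resource allocation,'' \emph{American Economic Review}, vol.~44, no.~2, pp.~77--87, 1954.

\bibitem{Rosen65}
J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp.~520--534, 1965.

\end{thebibliography}

\end{document}
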